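\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathbb{F}}

\title{Horizon-Free Guarantees for Sequential Relevance Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender shows products one at a time to a user who belongs to one of $N$ known types, reports whether each product is relevant, and stays for another round with probability $\beta$. The aim is to show as many relevant products as possible. Kamble, Fawaz and Silveira proved that a recursive `farsighted' greedy policy earns a $1-\beta$ fraction of the optimum. This guarantee vanishes as sessions get long, and the policy comes with no polynomial running time.

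We prove that the same policy earns a $\frac14\,2^{-\sqrt{2\log_2(2N)}}$ fraction of the optimum for every $\beta$ and every prior, and that a truncated version does so in quasi-polynomial time. For each fixed $\epsilon>0$ we obtain the factor $\max\{1-\beta,\Omega(N^{-\epsilon})\}$ in polynomial time.

We also prove matching lower bounds. Unless NP has quasi-polynomial algorithms, $2^{-\Theta(\sqrt{\log N})}$ is the best factor attainable in quasi-polynomial time. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the exponent of the running time must grow as $\epsilon\to0$, and no polynomial-time algorithm attains $(1-\beta)^{1-\eta}$ for any $\eta>0$.
\end{abstract}

\section{Introduction}
When a user rates recommendations as they arrive, each recommendation does two jobs. It may please the user, and it tells the system what to show next. The second job matters most in long sessions, where a few well-chosen products can lead to a large supply of relevant ones. We ask how well an efficient policy can do in such sessions.

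We work in the model of Kamble, Fawaz and Silveira \cite{kfs}. There are $N$ user types with a known prior, and $H$ product categories, each holding at least $L_{min}$ products. The type determines which categories are relevant, and the session continues after each product with probability $\beta$. The main theorem of \cite{kfs} (Theorem 4.1 there) says that their farsighted greedy policy attains the fraction
\begin{equation}\label{alpha}
\alpha=\frac{1-\beta^{L_{min}}}{1+\beta-\beta^H-\beta^{L_{min}}}
\end{equation}
of the optimal payoff. In the worst case this is $1-\beta$, the reciprocal of the expected session length. The policy is defined by a branching recursion whose depth can grow with $H$. For their polynomial-time policy, naive greedy, they prove the smaller factor $(1-\beta^{L_{min}})/(1+\beta-\beta^H)$.

Our main contribution is a guarantee that does not deteriorate with the length of the session. All logarithms are to base 2.
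\begin{itemize}
\item Farsighted greedy attains the factor $\frac14\,2^{-\sqrt{2\log(2N)}}$, whatever the prior, the catalogue and $\beta$ may be (Theorem~\ref{thm:far}). For instance, if $N$ is polynomial in the expected session length, the guarantee rises from $1-\beta$ to $(1-\beta)^{o(1)}$ as $\beta\to1$.
\item The recursion can be cut off at depth $d$, at which point it takes $O(N(H+1)^{2d+3})$ operations. A constant depth gives the factor $\Omega(N^{-1/(d+1)})$, and depth $O(\sqrt{\log N})$ gives the full guarantee (Theorem~\ref{thm:depth}).
\item The factor $\alpha$ needs no recursion. It is attained in $O(NH^2)$ operations (Theorem~\ref{thm:likely}), so our efficient algorithms keep the guarantee of \cite{kfs} for all values of the parameters.
\item Under standard complexity assumptions, the exponent $\sqrt{\log N}$ is optimal up to a constant factor for quasi-polynomial time, and the exponent of $1-\beta$ is optimal for polynomial time (Theorems~\ref{thm:np} and~\ref{thm:w1}).
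\end{itemize}

\subsection{Related work}
The closest work is \cite{kfs}, and we know of no later improvement of (\ref{alpha}). We take from it the model, the farsighted policy, the rule that products known to be relevant should be shown at once, and the idea of bounding the optimum by revealing one answer for free. David, Di Castro and Karnin \cite{david} analyze greedy planning with hidden types in a different session model, in which a set of items is offered in each round. Bresler and Karzand \cite{bresler} study regret when the preference matrix has to be learned.

With a fixed budget in place of a geometric session, the problem is known as Bayesian active search \cite{garnett}. Jiang et al.\ \cite{jiang17} rule out efficient constant-factor policies for it, and \cite{jiang19} gives a polynomial lower bound for the variant that minimizes the cost of finding a given number of positives. Those bounds concern priors that are accessed through probability queries, whereas here the algorithm sees the whole list of types. For the minimization variant, Ghuge, Moondra and Singh \cite{ghuge} approximate the best non-adaptive policy under arbitrary priors and the best adaptive policy under certain structured priors. Minimizing the time to the first positive answer is min-sum set cover \cite{flt}.

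Several of our tools have precedents. Trading recursion depth for a factor $N^{1/d}$ is familiar from the recursive greedy algorithm for directed Steiner trees \cite{charikar}, and scoring actions with a simpler policy is the idea behind rollout \cite{rollout}. The literature on optimal decision trees treats types of tiny probability separately \cite{kpb} and distinguishes balanced from unbalanced tests \cite{llm}. Koch, Strassle and Tan \cite{kst} reduce the nearest codeword problem to decision tree learning. Like them, we use the fact that a parity cannot be predicted from parities that do not span it.

\subsection{Structure of the paper}
Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:opt} gives three properties of the optimal payoff, which Section~\ref{sec:approx} uses to analyze three policies. Section~\ref{sec:hard} contains the lower bounds, and Section~\ref{sec:conc} lists what remains open. Full proofs are in the appendix.

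\section{Model}\label{sec:model}
The user has type $i\in[N]$ with probability $p_i>0$, and we write $p(S)=\sum_{i\in S}p_i$. Category $j\in[H]$ contains $L_j\ge1$ products, which are relevant exactly to the types in $M_j\subseteq[N]$. Fix $0<\beta<1$, and put
$$L_{min}=\min_jL_j,\qquad \Lambda=\frac{1-\beta^{L_{min}}}{1-\beta}\ge1 .$$
For a set $U$ of categories, let $\delta_U=1-\beta^{\sum_{j\in U}L_j}$. Thus $\delta_U\ge(1-\beta)\Lambda$ when $U$ is nonempty.

\subsection{Relevance maximization}
A policy $\psi$ maps each sequence of past answers to a product that has not yet been shown, or stops. Randomization does not increase the optimum, so we take policies to be deterministic. Running $\psi$ on type $i$ produces answers $Y_1,Y_2,\ldots\in\{0,1\}$, which we pad with zeros after it stops. Let
$$R_\psi(i)=(1-\beta)\sum_{t\ge1}\beta^{t-1}Y_t=1-(1-\beta)\sum_{t:\,Y_t=0}\beta^{t-1}.$$
This is $1-\beta$ times the expected number of relevant products that the user sees. The scaling does not affect ratios, and it makes the payoff from time $t$ onwards at most $\beta^{t-1}$.

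A \emph{state} is a pair $\sigma=(S,E)$ with $S\subseteq[N]$ and $E\subseteq[H]$. Its optimal payoff is
$$v(S,E)=\max_\psi\sum_{i\in S}p_iR_\psi(i),$$
where $\psi$ may use only the categories in $E$. We do not renormalize the weights $p_i$. The initial state is $\sigma_0=([N],[H])$. We write $\OPT=v(\sigma_0)$ and assume $\OPT>0$. A policy \emph{attains the factor} $c$ if its payoff is at least $c\cdot\OPT$.

An instance $I$ lists the types and the products, with rational $p_i$ and $\beta$. An algorithm outputs the decisions of a policy on the histories that occur for some type. There are polynomially many such histories, and the payoff of the output can be computed exactly in polynomial time. Our operation counts assume that the numbers $\beta^{L_j}$ have been precomputed. All numbers that arise have polynomial length.

\subsection{Classes of categories}
In a state $\sigma=(S,E)$, consider the nonempty sets $S\cap M_j$, $j\in E$, that are maximal under inclusion. The categories of $E$ that give the same maximal set form a \emph{class} $U$, and we denote that set by $M_U$. These are the non-dominated equivalence classes of \cite{kfs}. A state with no class is \emph{terminal}, and its optimal payoff is zero.

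To \emph{present} $U$ is to show one of its products and, if that product is relevant, to show all the others. This earns $a_U=\delta_U\,p(M_U)$ and leads to one of the states
$$\sigma_U^+=(M_U,E\setminus U),\qquad \sigma_U^-=(S\setminus M_U,E\setminus U).$$
Given a function $f$ on states, the \emph{index} of $U$ in $\sigma$ is
$$I_U(f)=a_U+(1-\delta_U)f(\sigma_U^+).$$
A policy that presents $U$ and then earns $f$ in the next state has payoff $I_U(f)+\beta f(\sigma_U^-)$.

\section{Characteristics of the optimal payoff}\label{sec:opt}

\subsection{Property 1: Knowing an answer can only help}
The first lemma collects elementary facts. Part (c) restates Lemma 3.1 of \cite{kfs}.

\begin{lemma}\label{lem:basic}
Let $U\subseteq E$.
\begin{itemize}
\item[(a)] The function $v$ is nondecreasing in both arguments, $v(S,E)\le p(S)$, and $v(S\cup S',E)\le v(S,E)+v(S',E)$.
\item[(b)] If no category in $U$ is relevant to any type in $S$, then $v(S,E)=v(S,E\setminus U)$.
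\item[(c)] If every category in $U$ is relevant to every type in $S$, then $v(S,E)=\delta_U\,p(S)+(1-\delta_U)\,v(S,E\setminus U)$.
\end{itemize}
\end{lemma}

\subsection{Property 2: Some category is worth one round of delay}
Delaying an optimal policy by one round loses $(1-\beta)v(S,E)$. The types that like a single well-chosen category are worth at least this much.

\begin{lemma}\label{lem:delay}
If $E\neq\emptyset$, then $(1-\beta)\,v(S,E)\le\max_{j\in E}v(S\cap M_j,E)$.
\end{lemma}

\subsection{Property 3: Showing the likeliest category first costs little}
\begin{lemma}\label{lem:likely}
Let $j\in E$ maximize $m=p(S\cap M_j)$. Then
$$v(S,E)\le v(S\cap M_j,E)+\beta\,v(S\setminus M_j,E\setminus\{j\})+(\beta-\beta^H)\,m .$$
\end{lemma}
The proof moves $j$ to the front of an optimal policy. It sets the gain of the types that like $j$ against the delay suffered by the others.

\section{Approximately optimal policies}\label{sec:approx}
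Ties are broken by any fixed rule. For an integer $d\ge0$, define
$$\Gamma_d=4\max\Big\{2^d,\ \frac{2^{d/2}\,(2N)^{1/(d+1)}}{\Lambda}\Big\}.$$

\subsection{Policy 1: Farsighted Greedy}
In our notation, the recursive form of the farsighted policy \cite[Algorithm 4]{kfs} is as follows.

\medskip\noindent{\bf Algorithm 1 (Farsighted greedy).} Function $w(\sigma)$.
\begin{itemize}
\item If $\sigma$ is terminal, return $0$.
\item Present a class $U$ that maximizes $I_U(w)$, and return $w(\sigma)=I_U(w)+\beta w(\sigma_U^-)$.
\end{itemize}

\begin{theorem}\label{thm:far}
Farsighted greedy attains the factor $1/\Gamma_d$ for every $d\ge0$. In particular, it attains
$$\tfrac14\,2^{-\sqrt{2\log(2N)}}.$$
\end{theorem}

The analysis in \cite{kfs} loses a factor of up to $1+\beta$ at every positive answer. The key idea here is that few positive answers need to be charged in this way. If the chosen class is likely to be relevant, compared with the optimal payoff of the current state, then its immediate reward pays for the round and no loss compounds. If it is unlikely, we lose a factor of 2, but a positive answer leads to a state whose optimal payoff is much smaller. The types of probability below $\OPT/(2N)$ can be ignored, so the payoff can shrink by a total factor of only $2N$. With suitable thresholds, $d$ losses shrink it by about $2^{d^2/2}$, which limits $d$ to about $\sqrt{2\log N}$.

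\subsection{Policy 2: Depth-Limited Greedy}
The same argument suggests that the policy does not need to look far ahead. The next policy scores each class using a shallower copy of itself.

\medskip\noindent{\bf Algorithm 2 (Depth-$d$ greedy).} Function $w_d(\sigma)$.
\begin{itemize}
\item If $d=-1$ or $\sigma$ is terminal, stop and return $0$.
\item Let $U$ be a class that maximizes $I_U(w_{d-1})$.
\item Return $w_d(\sigma)=\max\{\,w_{d-1}(\sigma),\ I_U(w_d)+\beta w_d(\sigma_U^-)\,\}$. If the first term is larger, follow the depth-$(d-1)$ policy. Otherwise present $U$ and continue at depth $d$ after either answer.
\end{itemize}
Depth $0$ is the naive greedy policy of \cite{kfs}. Note that a positive answer does not use up any depth. This is affordable because only one class per state is followed at depth $d$.

\begin{theorem}\label{thm:depth}
Depth-$d$ greedy can be computed in $O(N(H+1)^{2d+3})$ operations and attains the factor $1/\Gamma_d$. This factor is $\Omega(N^{-1/(d+1)})$ for fixed $d$, and it is at least $\frac14\,2^{-\sqrt{2\log(2N)}}$ for $d=\lfloor\sqrt{2\log(2N)}\rfloor$.
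\end{theorem}

\subsection{Policy 3: Likeliest First}
\noindent{\bf Policy (Likeliest first).} In state $(S,E)$, choose $j\in E$ to maximize $p(S\cap M_j)$. Show one product of $j$ and, if it is relevant, show all the others. Update the state and repeat.

\begin{theorem}\label{thm:likely}
The likeliest-first policy can be computed in $O(NH^2)$ operations and attains the factor $\alpha$ in (\ref{alpha}).
\end{theorem}

Evaluating Policies 2 and 3 and keeping the better one gives the following.

\begin{corollary}\label{cor:main}
For every $d\ge0$, a policy that attains the factor $\max\{\alpha,1/\Gamma_d\}$ can be computed in $O(N(H+1)^{2d+3})$ operations.
\end{corollary}

Moderately large categories therefore allow a constant factor for all $\beta$. Specifically, if $L_{min}\ge(2N)^{1/(d+1)}$, the factor is at least $2^{-d-3}$. Indeed, either $\beta^{L_{min}}\le\frac12$ and $\alpha\ge\frac13$, or else $\Lambda\ge L_{min}/2$ and $\Gamma_d\le2^{d+3}$.

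\section{Limits of efficient policies}\label{sec:hard}
In general a constant factor is out of reach, and the exponent $\sqrt{\log N}$ in Theorem~\ref{thm:depth} has the right order. Quasi-polynomial time means time $2^{(\log|I|)^{O(1)}}$.

\begin{theorem}\label{thm:np}
Attaining any positive constant factor is NP-hard. Moreover, there is a constant $c>0$ such that no quasi-polynomial-time algorithm attains the factor $2^{-c\sqrt{\log N}}$, unless every problem in NP can be solved in quasi-polynomial time.
\end{theorem}

In the proof, a large relevant category can be found only by solving several independent copies of a covering problem. Each copy costs a constant factor in the probability that the user is still present, and these factors multiply.

The next theorem limits both terms of Corollary~\ref{cor:main} in polynomial time.

\begin{theorem}\label{thm:w1}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$.
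\begin{itemize}
\item[(a)] For all constants $c,\eta>0$, no polynomial-time algorithm attains the factor $c\,(1-\beta)^{1-\eta}$.
\item[(b)] For every computable function $\varphi\ge1$, no algorithm, given $I$ and an integer $d\ge1$, attains the factor $N^{-1/d}/\varphi(d)$ in time $\varphi(d)\,|I|^{O(1)}$.
\end{itemize}
\end{theorem}

Here a positive answer reveals a linear function of the type, and the large category is named by another linear function. If a few of the former span the latter, a few positive answers locate the category. Otherwise the user almost always leaves before it is found.

\section{Discussion and Conclusions}\label{sec:conc}
Long sessions alone do not make relevance maximization hard to approximate. For efficient policies to fall to a fixed power of $1-\beta$, the number of types must be very large compared with the session length. Our new factor exceeds $1-\beta$ once the expected session length is above $4\cdot2^{\sqrt{2\log(2N)}}$. For shorter sessions the gain over \cite{kfs} may lie only in the running time, and Theorem~\ref{thm:w1} shows that a better power of $1-\beta$ cannot be had efficiently on all instances.

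Three questions remain open. We have not determined the constant in the exponent of $2^{-\Theta(\sqrt{\log N})}$. Theorem~\ref{thm:w1} leaves room for improving $1-\beta$ by a constant or logarithmic factor. Finally, our lower bounds are computational, so they do not by themselves determine the exact worst case of farsighted greedy with unlimited depth.

\section{Appendix}
Several proofs simulate a policy while \emph{skipping} a product. This means that the simulated policy is given the known answer for that product, and nothing is shown to the user.

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Part (a) holds because $0\le R_\psi(i)\le1$, and because the set of available policies grows with $E$ and does not depend on $S$.

For (b), skip the products of $U$ in an optimal policy. No relevant product is shown later than before, so $v(S,E\setminus U)\ge v(S,E)$. The reverse inequality is in (a).

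For (c), the right side is the best payoff among policies that begin with all the products of $U$. Let there be $n$ such products. Given any $\psi$, show them first and then simulate $\psi$, skipping them. For each type in $S$, this deletes at most $n$ ones from the answer sequence and puts $n$ ones at its front. No zero moves earlier, so the payoff does not decrease.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:delay}}
\begin{proof}
Let $j_1,j_2,\ldots$ be the categories that an optimal policy uses as long as all answers are negative. Let $P_t\subseteq S\cap M_{j_t}$ be the set of types whose first positive answer comes at time $t$. These types earn nothing before time $t$ and all face the same policy from time $t$ on. Hence they contribute at most $\beta^{t-1}v(P_t,E)\le\beta^{t-1}\max_{j\in E}v(S\cap M_j,E)$. Summing over $t$ gives the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:likely}}
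\begin{proof}
Write $S^+=S\cap M_j$ and $S^-=S\setminus M_j$, and let $\psi$ be optimal for $(S,E)$. We may assume that, as long as all answers are negative, $\psi$ tries every category of $E$ exactly once. Indeed, repetitions can be skipped and untried categories can be appended. Let $s\le H$ be the position of $j$ in this order, and define $P_t$ as in the previous proof. Then $p(P_t)\le m$ for all $t$, and $S^+\subseteq P_1\cup\dots\cup P_s$. Put
$$c=\sum_{t<s}\beta^{t-1}p(P_t\cap S^+).$$

{\bf Types in $S^+$.} Let $\psi^+$ show one product of $j$ and then simulate $\psi$, skipping that product. For a type in $P_t\cap S^+$, the first $t-1$ zeros move one step later, and no zero moves earlier. So $R_{\psi^+}(i)\ge R_\psi(i)+(1-\beta)(1-\beta^{t-1})$. Since $\sum_{t\le s}(1-\beta^{t-1})\,p(P_t\cap S^+)\ge m-c-\beta^{s-1}m$, we obtain
\begin{equation}\label{plus}
\sum_{i\in S^+}p_iR_\psi(i)\le v(S^+,E)-(1-\beta)(1-\beta^{s-1})m+(1-\beta)c .
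\end{equation}

{\bf Types in $S^-$.} Let $\psi^-$ simulate $\psi$, skipping category $j$. A type in $P_t\cap S^-$ with $t<s$ has $R_\psi(i)\le R_{\psi^-}(i)$ and $R_\psi(i)\le\beta^{t-1}$. Hence $R_\psi(i)\le\beta R_{\psi^-}(i)+(1-\beta)\beta^{t-1}$. For every other type in $S^-$, the first $s$ answers under $\psi$ are negative. All its positive answers then come at least one step earlier under $\psi^-$, so $R_\psi(i)\le\beta R_{\psi^-}(i)$. Using $p(P_t\cap S^-)\le m-p(P_t\cap S^+)$, we obtain
\begin{equation}\label{minus}
\sum_{i\in S^-}p_iR_\psi(i)\le\beta\,v(S^-,E\setminus\{j\})+(1-\beta^{s-1})m-(1-\beta)c .
\end{equation}
Add (\ref{plus}) and (\ref{minus}). The terms in $c$ cancel, and the terms in $m$ sum to $\beta(1-\beta^{s-1})m\le(\beta-\beta^H)m$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:far} and~\ref{thm:depth}}
\begin{proof}
We treat both policies at once. For $d\ge-1$, let $f_d=w$ in the case of Algorithm 1 and $f_d=w_d$ in the case of Algorithm 2. In both cases $0\le f_{d-1}\le f_d$ for $d\ge0$, and every nonterminal state $\sigma$ has a class $U$ such that
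\begin{equation}\label{rule}
I_U(f_{d-1})=\max_{U'}I_{U'}(f_{d-1})\qquad\text{and}\qquad f_d(\sigma)\ge I_U(f_d)+\beta f_d(\sigma_U^-).
\end{equation}

{\bf Removing rare types.} Let $\epsilon=\OPT/(2N)$ and $B=\{i:p_i\ge\epsilon\}$, and define $u(S,E)=v(S\cap B,E)$. The set $B$ is used only in the analysis. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{root}
\OPT/2\le u(\sigma_0)\le\OPT=2N\epsilon .
\end{equation}
For any class $U$ of $\sigma=(S,E)$, Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{index}
v(M_U\cap B,E)\le I_U(u).
\end{equation}
Parts (a) and (b) of that lemma then give $u(\sigma)\le I_U(u)+u(\sigma_U^-)$, as well as $u(\sigma_U^\pm)\le u(\sigma)$. Therefore
\begin{equation}\label{split}
u(\sigma)\le I_U(u)+(1-\beta)u(\sigma)+\beta u(\sigma_U^-).
\end{equation}

{\bf The induction.} Fix a number $z\ge1$. For $d\ge-1$ put
$$\rho_d=2^{d+1}z,\qquad x_d=\epsilon\,(\Lambda z)^{d+1}\,2^{d(d+1)/2}.$$
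Then $x_{-1}=\epsilon$ and $x_d=\Lambda\rho_{d-1}x_{d-1}$. We claim that for all $d\ge0$ and all states $\sigma$,
\begin{equation}\label{claim}
u(\sigma)\le x_d\quad\Longrightarrow\quad u(\sigma)\le\rho_d\,f_d(\sigma).
\end{equation}
We use induction on $d$ and, for fixed $d$, on $|E|$. Terminal states have $u=0$. So let $\sigma$ be nonterminal with $u(\sigma)\le x_d$, and write $\rho=\rho_{d-1}\ge1$. Since $u(\sigma_U^\pm)\le x_d$, the inner induction gives, for every class $U$,
\begin{equation}\label{inner}
u(\sigma_U^\pm)\le2\rho\,f_d(\sigma_U^\pm).
\end{equation}

Call a class $U$ \emph{heavy} if $p(M_U)\ge x_{d-1}$, and \emph{light} otherwise. A heavy class has $a_U\ge(1-\beta)\Lambda x_{d-1}=(1-\beta)x_d/\rho$, so
\begin{equation}\label{heavy}
(1-\beta)u(\sigma)\le\rho\,a_U\qquad(U\text{ heavy}).
\end{equation}
A light class has $u(\sigma_U^+)\le\rho f_{d-1}(\sigma_U^+)$. For $d\ge1$ this is the outer induction hypothesis, because $u(\sigma_U^+)\le p(M_U)<x_{d-1}$. For $d=0$ it holds because $p(M_U)<\epsilon$ forces $M_U\cap B=\emptyset$. Hence
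\begin{equation}\label{light}
I_U(u)\le\rho\,I_U(f_{d-1})\qquad(U\text{ light}).
\end{equation}

Now let $U$ be the class in (\ref{rule}). We show that
\begin{equation}\label{step}
I_U(u)+(1-\beta)u(\sigma)\le2\rho\,I_U(f_d).
\end{equation}

{\bf Case 1: $U$ is heavy.} By (\ref{heavy}) and (\ref{inner}), the left side of (\ref{step}) is at most
$$(1+\rho)a_U+2\rho(1-\delta_U)f_d(\sigma_U^+)\le2\rho\,I_U(f_d).$$

{\bf Case 2: $U$ is light.} We first check that
\begin{equation}\label{pay}
(1-\beta)u(\sigma)\le\rho\max_{U'}I_{U'}(f_{d-1})=\rho\,I_U(f_{d-1}).
\end{equation}
If some class $U'$ is heavy, this follows from (\ref{heavy}) and $a_{U'}\le I_{U'}(f_{d-1})$. Suppose instead that all classes are light. Each set $S\cap M_j$ with $j\in E$ is contained in some $M_{U'}$. So Lemma~\ref{lem:delay}, applied to $(S\cap B,E)$, gives $(1-\beta)u(\sigma)\le\max_{U'}v(M_{U'}\cap B,E)$, and (\ref{pay}) follows from (\ref{index}) and (\ref{light}). Adding (\ref{light}) and (\ref{pay}) and using $f_{d-1}\le f_d$ proves (\ref{step}).

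In both cases, (\ref{split}), (\ref{step}), (\ref{inner}) and (\ref{rule}) give
$$u(\sigma)\le2\rho\big(I_U(f_d)+\beta f_d(\sigma_U^-)\big)\le\rho_d\,f_d(\sigma).$$
This proves (\ref{claim}).

{\bf The factor.} Given $d\ge0$, choose $z=\max\{1,\,2^{-d/2}(2N)^{1/(d+1)}/\Lambda\}$. Then $x_d\ge2N\epsilon$, so (\ref{root}) and (\ref{claim}) give
$$\OPT\le2u(\sigma_0)\le2^{d+2}z\,f_d(\sigma_0)=\Gamma_d\,f_d(\sigma_0).$$
Let $s=\sqrt{2\log(2N)}$ and $d=\lfloor s\rfloor$. Then $d\le s$ and $\frac d2+\frac{s^2}{2(d+1)}\le s$. Since $\Lambda\ge1$, it follows that $\Gamma_d\le4\cdot2^s$.

{\bf The running time.} We bound the cost of computing $w_d(S,E)$, for $S\neq\emptyset$, by $c_d|S|$. Consider the binary tree of states obtained by following both answers to the chosen class at depth $d$. It has at most $H+1$ layers, and the states in one layer have disjoint sets of types. At a state with $n\ge1$ types, we find the classes in $O(nH^2)$ operations. We then make at most $H+1$ calls to $w_{d-1}$, each on at most $n$ types. A state with no types costs $O(1)$, which we charge to its parent. So we may take $c_{-1}=O(1)$ and $c_d=O((H+1)^3)+(H+1)^2c_{d-1}$, which gives $c_d=O((H+1)^{2d+3})$.
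\end{proof}

\subsection{Proof of Theorem~\ref{thm:likely}}
\begin{proof}
Let $g(S,E)$ be the payoff of the policy, and let $\rho=1/\alpha=1+(\beta-\beta^H)/(1-\beta^{L_{min}})$. We prove $v\le\rho g$ by induction on $|E|$. Both sides are zero when $E=\emptyset$. Otherwise let $j$ be the chosen category, and put $m=p(S\cap M_j)$, $\delta=1-\beta^{L_j}$ and $E'=E\setminus\{j\}$. By Lemmas~\ref{lem:likely} and~\ref{lem:basic}(c),
\begin{align*}
v(S,E)&\le(\delta+\beta-\beta^H)m+(1-\delta)\,v(S\cap M_j,E')+\beta\,v(S\setminus M_j,E')\\
&\le\rho\big(\delta m+(1-\delta)\,g(S\cap M_j,E')+\beta\,g(S\setminus M_j,E')\big)=\rho\,g(S,E).
\end{align*}
The tree of states has at most $H+1$ layers, and each layer takes $O(NH)$ operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}
We use Petrank's theorem on bounded three-dimensional matching \cite{petrank}. There are constants $\Delta$ and $\epsilon_0\in(0,1)$ for which the following problem is NP-hard. We are given a set $\Omega$ of $3k$ elements and a family of triples in $\Omega$, with each element in at most $\Delta$ triples. We must distinguish the case where there are $k$ disjoint triples (YES) from the case where every disjoint subfamily has at most $(1-\epsilon_0)k$ triples (NO).

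\begin{proof}
We may assume that $k$ is large. Let $1\le D\le\frac12\log k$ be an integer, and set $\beta=1-1/k$, so that $\frac14\le\beta^k\le\frac12$. The type $(e_1,\ldots,e_D)$ is uniform on $\Omega^D$. There are two kinds of categories.
\begin{itemize}
\item For each $h\in[D]$ and each triple $F$, a \emph{probe} with one product, relevant if and only if $e_h\in F$.
\item For each list $(F_1,\ldots,F_D)$ of triples, a \emph{prize} with $k$ products, relevant if and only if $e_h\in F_h$ for all $h$.
\end{itemize}
Let $A=\frac1k\sum_{t=1}^k\beta^{t-1}=1-\beta^k\ge\frac12$.

{\bf YES case.} For each $h$ in turn, show the probes of a perfect matching until one is relevant. Then show the prize that has been identified. The $D$ search times are independent and uniform on $[k]$, so
$$\OPT\ge(\beta A)^D(1-\beta^k)\ge A^D/8 .$$

{\bf NO case.} For a sequence of triples, let $t(e)$ be the position of the first triple that contains $e$, or $\infty$ if there is none. For nonempty $R\subseteq\Omega$, let $b(R)$ be the maximum over sequences of the average of $\beta^{t(e)-1}$ over $e\in R$.

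We first bound $b(\Omega)$. If the first $t$ triples cover a fraction $\mu_t$ of $\Omega$, the average over $\Omega$ equals $\frac1k\sum_{t\ge1}\beta^{t-1}\mu_t$. We always have $\mu_t\le\min\{1,t/k\}$, and equality for all $t$ would give the value $A$. By considering a maximal disjoint subfamily, we see that $t$ triples cover at most $2t+(1-\epsilon_0)k$ elements. So $\mu_t\le1-\epsilon_0/6$ for $k\le t\le k+\epsilon_0k/4$. There are at least $\epsilon_0k/4$ such integers $t$, and each has $\beta^{t-1}\ge1/16$. With $\theta=\epsilon_0^2/384$, this gives
$$b(\Omega)\le A-\theta\le(1-\theta)A .$$

Now fix a policy. Each type likes at most $\Delta D$ probes, so the probes earn at most $\Delta D/k$. The prizes earn at most $\mathbb{E}\,\beta^{\tau-1}$, where $\tau$ is the first time at which a relevant prize is shown.

To bound this, consider a game in which a player asks questions ``is $e_h\in F$?'' about unrevealed coordinates, and a positive answer reveals $e_h$. Let $Z$ be the number of negative answers received before all coordinates are revealed, or $\infty$ if that never happens. The player can simulate the policy. A probe needs at most one question. For a prize, the player asks about the unrevealed coordinates one at a time and stops at the first negative answer. Each product shown costs at most one negative answer. A relevant prize costs none and leaves every coordinate revealed. Thus $Z\le\tau-1$.

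Given the history of the game, the unrevealed coordinates are independent, and each is uniform on some set $R_h$. Putting $F$ at the front of a sequence shows that
$$b(R)\ge\pi+(1-\pi)\,\beta\,b(R\setminus F),\qquad\text{where }\pi=|R\cap F|/|R|$$
and the last term is omitted if $\pi=1$. It follows that
$$\beta^{\text{number of negative answers so far}}\prod_{h\text{ unrevealed}}b(R_h)$$
is a nonnegative supermartingale. It starts at $b(\Omega)^D$ and equals $\beta^Z$ once all coordinates are revealed. Hence $\mathbb{E}\,\beta^{\tau-1}\le\mathbb{E}\,\beta^Z\le b(\Omega)^D$, and
$$\OPT\le\Delta D/k+(1-\theta)^DA^D .$$

{\bf The gap.} Since $A^D\ge k^{-1/2}$, the ratio of the NO bound to the YES bound is at most
$$G=8\Delta D/\sqrt k+8(1-\theta)^D .$$
An algorithm with a factor above $G$ decides the matching problem, since we can evaluate its output. The instance has size $k^{O(D)}$. Taking $D$ to be a large constant makes $G$ smaller than any given positive constant for large $k$, which proves the first statement.

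For $D=\lfloor\frac12\log k\rfloor$ and large $k$, we have $G<k^{-c}$ for an absolute constant $c>0$. Also $\log N=D\log(3k)\le(\log k)^2$, so $2^{-c\sqrt{\log N}}\ge k^{-c}>G$. The reduction takes quasi-polynomial time, which proves the second statement.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:w1}}
We use two known results.
\begin{itemize}
\item \emph{Gap maximum likelihood decoding} \cite[Theorem 5.1]{bbe}. For every constant $\gamma\ge1$, the following problem is W[1]-hard with parameter $k$, under deterministic reductions. Given $y_0,y_1,\ldots,y_n\in\F_2^r$, distinguish the case where $y_0$ is a sum of at most $k$ of the vectors $y_1,\ldots,y_n$ (YES) from the case where it is not a sum of at most $\gamma k$ of them (NO).
\item \emph{Small-bias spaces} \cite{aghp}. In time polynomial in $M/\xi$ one can construct a multiset of $O((M/\xi)^2)$ points of $\F_2^M$ on which every nonzero linear form has bias at most $\xi$. By Fourier expansion, a uniform point of this multiset satisfies any consistent affine system of rank $R$ with probability within $\xi$ of $2^{-R}$.
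\end{itemize}

\begin{proof}
We may assume that $y_1,\ldots,y_n$ are distinct and nonzero. The integers $\gamma\ge6$ and $s_0\ge6$ will be chosen at the end. Put
$$K=\gamma k,\quad s=s_0+\Big\lceil\frac{\log r}{K^2}\Big\rceil,\quad\lambda=2^{-s},\quad T=\lambda^{-K},\quad m=s(K+1),\quad q=2^m=T/\lambda,$$
and set $\beta=1-1/T$. A type is a pair $(X_1,X_2)$ of $m\times r$ matrices over $\F_2$, drawn uniformly from a small-bias multiset with $M=2mr$ and $\xi=q^{-K-1}$. The categories are as follows.
\begin{itemize}
\item For $j\in[n]$, $h\in\{1,2\}$ and $b\in\F_2^m$, a \emph{probe} $(j,h,b)$ with one product, relevant if and only if $X_hy_j=b$.
\item For $b_1,b_2\in\F_2^m$, a \emph{prize} with $T$ products, relevant if and only if $X_1y_0=b_1$ and $X_2y_0=b_2$.
\end{itemize}
We have $r\le T^K$ and $m\le q\le T^2$. So $N=O((mrq^{K+1})^2)=O(T^{8K})$, and $N\le T^{9K}$ once $s_0$ exceeds an absolute constant. The instance can be built in time polynomial in $n$ and $T^K$, with an absolute exponent, and $T^K\le2^{(s_0+1)K^2}r$. The reduction therefore runs in FPT time whenever $s_0$ is a computable function of $k$.

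{\bf YES case.} Let $y_0=\sum_{j\in J}y_j$ with $|J|\le k$. Let $C\subseteq\F_2^m$ be the subspace on which the first $s$ coordinates vanish, so that $|C|=T$. Show all the probes $(j,h,b)$ with $j\in J$ and $b\in C$. There are at most $2kT$ of them.

The event that $X_hy_j\in C$ for all $j\in J$ and both $h$ is a homogeneous system of at most $2ks$ equations. Its probability is at least $\lambda^{2k}-\xi\ge\lambda^{2k}/2$. On this event the answers determine $X_1y_0$ and $X_2y_0$, and we show the relevant prize. Since $\frac14\le\beta^T\le\frac12$ and $\lambda\le2^{-6}$,
$$\OPT\ge\tfrac12\lambda^{2k}\beta^{2kT}(1-\beta^T)\ge4^{-2k-1}\lambda^{2k}\ge\lambda^{3k}=T^{-3/\gamma}.$$

{\bf NO case.} Fix a policy and follow it until it first shows a relevant prize. Call a probe $(j,h,b)$ \emph{determined} if $y_j$ lies in the span of the vectors of the earlier relevant probes with the same $h$. The answer to such a probe is a function of the history. Call a probe a \emph{discovery} if it is relevant and not determined. Let $\tau_\ell$ be the time of the $\ell$th discovery, or $\infty$ if there is no such discovery before the first relevant prize.

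Suppose that no relevant prize is shown before time $t$. Then the list of discovery times before $t$ fixes the whole history before $t$, and hence the product shown at time $t$. This follows by induction on time: prizes are irrelevant, determined probes have known answers, and any other probe is relevant exactly when its time is on the list.

Let $1\le\ell\le K$. By this observation, prescribing $(\tau_1,\ldots,\tau_\ell)=(t_1,\ldots,t_\ell)$ forces the type to satisfy a fixed affine system of rank $\ell m$. This has probability at most $q^{-\ell}+\xi\le2q^{-\ell}$. Since $\sum_{t_1<\dots<t_\ell}\beta^{t_\ell-1}\le T^\ell$, we get
\begin{equation}\label{disc}
\mathbb{E}\,\beta^{\tau_\ell-1}\le2\lambda^\ell\qquad(1\le\ell\le K).
\end{equation}

We divide the payoff into three parts.
\begin{enumerate}
\item The payoff from time $\tau_K$ onwards is at most $2\lambda^K=2/T$, by (\ref{disc}).
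\item Suppose the first relevant prize is shown at time $t$, after exactly $\ell<K$ discoveries at times $t_1,\ldots,t_\ell$. Since we are in the NO case, $y_0$ is outside the span of their vectors. So the type satisfies a fixed system of rank $(\ell+2)m$, which has probability at most $2q^{-\ell-2}$. The payoff from time $t$ onwards is at most $\beta^{t-1}$. Summing over $t_1<\dots<t_\ell<t$ gives at most $2T^{\ell+1}q^{-\ell-2}=2\lambda^{\ell+2}/T$.
\item All remaining payoff comes from relevant probes shown before $\tau_K$ and before any relevant prize. None comes before $\tau_1$, because the $y_j$ are nonzero. Consider those shown from the $\ell$th discovery up to, but excluding, the next one. Their vectors lie in two spans, one for each $h$, whose dimensions add up to $\ell$. Each pair $(j,h)$ has only one relevant probe, so there are at most $2^\ell$ of them. Each earns at most $\beta^{\tau_\ell-1}/T$. By (\ref{disc}), they earn at most $2(2\lambda)^\ell/T$ in expectation.
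\end{enumerate}
Since $\lambda\le2^{-6}$, we conclude that
$$\OPT\le\frac2T\Big(1+\sum_{\ell\ge0}\lambda^{\ell+2}+\sum_{\ell\ge1}(2\lambda)^\ell\Big)\le\frac3T .$$

{\bf The gap.} Any algorithm with a factor above $3T^{-1+3/\gamma}$ distinguishes the two cases.

For (a), take $\gamma\ge\max\{6,6/\eta\}$, and take the constant $s_0$ so large that $c\,T^{\eta/2}>3$. Then $c(1-\beta)^{1-\eta}=c\,T^{-1+\eta}>3T^{-1+3/\gamma}$.

For (b), take $\gamma=6$ and $d=36K$, and take $s_0$ so large that $T^{1/4}>3\varphi(d)$. Then $N^{-1/d}/\varphi(d)\ge T^{-1/4}/\varphi(d)>3T^{-1/2}$.

In either case the assumed algorithm would solve a W[1]-hard problem in FPT time.
\end{proof}

\end{document}
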